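# A short proof of the global convergence of safeguarded Newton-type methods for multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gonçalves, Lima, and Prudente proved that a multiobjective descent method has only Pareto critical limit points if its directions satisfy an angle safeguard and a length safeguard and its steps come from an average-type nonmonotone Armijo search. We give a short, self-contained proof of this theorem for continuously differentiable objectives. Near a noncritical point, the line search rejects no step shorter than a fixed radius. Every iteration there lowers the reference value by a fixed amount, which can happen only finitely often. The argument follows Polak's principle of locally uniform decrease. It extracts no subsequence, does not use the continuity of the steepest descent direction, and also shows that the line search terminates. For twice continuously differentiable objectives, we deduce the global convergence of the same authors' Newton and Newton-Gradient methods. To guarantee that the latter is well defined, its angle parameter must be less than one.

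**Keywords:** Multiobjective optimization, Pareto criticality, nonmonotone line search, Newton method, global convergence

**AMS subject classifications:** 49M15, 65K05, 90C26, 90C29

## 1 Introduction

In multiobjective optimization, several functions are to be minimized at once, and they usually have no common minimizer. Descent methods for such problems, including the steepest descent method [3, 5] and the Newton method [2], look for *Pareto critical* points, where no direction decreases all objectives to first order. A method is called *globally convergent* if, from any starting point, all limit points of its iterates are of this kind.

The Newton method of [2] requires positive definite Hessians. To handle nonconvex problems, Gonçalves, Lima, and Prudente [4] adapted two safeguards from scalar optimization [1, Chapter 8]. One is an angle condition, and the other prevents the search direction from being too short. They combined these with the nonmonotone line search of Zhang and Hager [13], in the multiobjective form studied in [8]. Their main result [4, Theorem 8] is the global convergence of the resulting general algorithm, of which their two Newton-type methods are instances.

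Let us review the available arguments. The proof in [4] is the only one we know that covers the full statement. It uses four nested subsequences and three cases, according to whether the steepest descent directions, the search directions, or the step sizes tend to zero. In the last case, it normalizes the rejected steps and passes to a limit on the unit sphere. It also imports the continuity of the steepest descent direction from [5], and a bound on the reference values and the termination argument for the line search from [8].

Other analyses, such as [7, 9] for several objectives and [6, 13] for one, work under hypotheses that bound the search direction *from above* by a multiple of the stationarity measure. With enough smoothness, this keeps the step sizes away from zero near a noncritical point. The safeguards of [4] give neither bound (see Example 1), so these analyses do not yield the theorem.

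Our proof bounds the *distance travelled* from below, instead of the step size. Around a noncritical point, we choose one radius $r$ on whose scale the gradients are nearly constant. This single choice keeps the stationarity measure away from zero, makes the first trial step at least as long as $r$, and makes every trial step of length at most $r$ acceptable. Termination of the line search and global convergence follow together. The subsequences, the three cases, the limiting direction, and the continuity theorem are no longer needed. The proof uses only the mean value theorem and two short inequalities, both proved here.

The principle that a locally uniform decrease excludes a limit point is due to Polak [10, 11]; see also [12] for scalar gradient-related methods. For one objective and a monotone search, the reasoning below should be regarded as classical. The two auxiliary inequalities are also known: Lemma 1 is a consequence of the dual description of the steepest descent direction in [3], and Lemma 2 condenses estimates from [4, 8, 13]. Our contribution is the reduction of the full theorem of [4] to these elements.

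Section 2 fixes the notation and recalls the two basic directions. Section 3 states the general algorithm and proves the main theorem. Section 4 applies the theorem to the two Newton-type methods, and Section 5 closes with some remarks.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B[x,r]$ for the closed ball with center $x$ and radius $r$. Inequalities between vectors are componentwise, and $\preceq$ is the semidefinite order on symmetric matrices. The problem under study is

$$\min_{x\in\mathbb{R}^n}F(x), \tag{1}$$

where $F=(F_1,\ldots,F_m):\mathbb{R}^n\to\mathbb{R}^m$ is continuously differentiable. Let

$$f(x,d):=\max_{j=1,\ldots,m}\langle\nabla F_j(x),d\rangle. \tag{2}$$

As a maximum of linear functions, $f(x,\cdot)$ is subadditive and positively homogeneous. A point $x$ is *Pareto critical* if there is no $v$ with $f(x,v)<0$.

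### 2.1 The Multiobjective Steepest Descent Direction

The steepest descent direction of [3] is the unique minimizer

$$d_{SD}(x):=\arg\min_{d\in\mathbb{R}^n}\Big\{f(x,d)+\tfrac12\|d\|^2\Big\}. \tag{3}$$

The convergence proof needs only the following property of it.

**Lemma 1.** *For every $x\in\mathbb{R}^n$ and every unit vector $v$, we have $\|d_{SD}(x)\|\ge -f(x,v)$.*

*Proof.* Let $d:=d_{SD}(x)$ and $t>0$. Comparing $d$ with $d+tv$ in (3) gives

$$0\le f(x,d+tv)-f(x,d)+\tfrac12\big(\|d+tv\|^2-\|d\|^2\big)\le t\big(f(x,v)+\|d\|+t/2\big).$$

Divide by $t$ and let $t\downarrow0$. □

To check that particular directions satisfy the safeguards, we will also use the identity

$$f(x,d_{SD}(x))=-\|d_{SD}(x)\|^2. \tag{4}$$

It holds because, for $d=d_{SD}(x)$, the function $t\mapsto tf(x,d)+t^2\|d\|^2/2$ attains its minimum over $t>0$ at $t=1$.

### 2.2 The Multiobjective Newton-type Direction

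This subsection is used only in Section 4. Given $x$ and symmetric positive definite matrices $B_1,\ldots,B_m$, let $(\theta_N,d_N)$ be the unique solution of the convex problem [2]

$$\min_{(t,d)}\ t\quad\text{s. t.}\quad\langle\nabla F_j(x),d\rangle+\tfrac12\langle B_jd,d\rangle\le t,\quad j=1,\ldots,m. \tag{5}$$

Since $(1,0)$ is strictly feasible, there are Karush-Kuhn-Tucker multipliers $\lambda_j\ge0$, and they sum to one. Put $B:=\sum_j\lambda_jB_j$ and $d_\lambda:=\sum_j\lambda_j\nabla F_j(x)$. Stationarity, feasibility, and complementarity give

$$Bd_N=-d_\lambda,\qquad f(x,d_N)\le\theta_N=\langle d_\lambda,d_N\rangle+\tfrac12\langle Bd_N,d_N\rangle=-\tfrac12\langle Bd_N,d_N\rangle. \tag{6}$$

In particular, $\theta_N\le0$. Equality holds exactly when $x$ is Pareto critical. Indeed, $\theta_N<0$ implies $f(x,d_N)<0$. Conversely, if $f(x,v)<0$, then a small positive multiple of $v$ makes all the left-hand sides in (5) negative.

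When every $B_j$ is the identity, $d_N=d_{SD}(x)$. In this case, we denote the optimal value by $\theta_{SD}$ and the multipliers by $\lambda_j^{SD}$.

## 3 Global Convergence of the General Algorithm

The following is the general algorithm of [4], with the same ranges for all parameters.

**Algorithm 1.** *(General safeguarded algorithm)*

**Step 0.** Choose $x^0\in\mathbb{R}^n$, $\Gamma_1\in\,]0,1]$, $\Gamma_2>0$, $\sigma\in\,]0,1[$, $0<\omega_1<\omega_2<1$, and $\eta\in[0,1[$. Put $C^0:=F(x^0)$, $q_0:=1$, and $k:=0$.

**Step 1.** Stop if $x^k$ is Pareto critical.

**Step 2.** Choose a direction $d^k$ with

$$f(x^k,d^k)\le-\Gamma_1\|d_{SD}(x^k)\|\,\|d^k\|, \tag{7}$$

$$\|d^k\|\ge\Gamma_2\|d_{SD}(x^k)\|. \tag{8}$$

**Step 3.** Starting with $t=1$, test whether the *trial step* $s=td^k$ satisfies

$$F_j(x^k+s)\le C_j^k+\sigma f(x^k,s),\quad j=1,\ldots,m. \tag{9}$$

As long as the test fails, replace $t$ by any number in $[\omega_1t,\omega_2t]$. Call the accepted step $s^k$, and put $x^{k+1}:=x^k+s^k$.

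**Step 4.** Put

$$q_{k+1}:=\eta q_k+1,\qquad C^{k+1}:=\frac{\eta q_kC^k+F(x^{k+1})}{q_{k+1}}. \tag{10}$$

Increase $k$ by one and return to Step 1.

Step 2 can always be carried out, since $d^k=\Gamma_2d_{SD}(x^k)$ is admissible by (4). By homogeneity, (7) remains true when $d^k$ is replaced by any trial step.

The next lemma contains all that we need about the reference values $C^k$.

**Lemma 2.** *For every completed iteration $k$ and every $j$,*

$$F_j(x^{k+1})\le C_j^{k+1}\le C_j^k+(1-\eta)\sigma f(x^k,s^k)\le C_j^k.$$

*In particular, $F(x^k)\le C^k$ at every iterate.*

*Proof.* By induction, $1\le q_{k+1}\le1/(1-\eta)$. By (9) and (7), $\Delta:=F_j(x^{k+1})-C_j^k\le\sigma f(x^k,s^k)\le0$. Hence $C_j^{k+1}-C_j^k=\Delta/q_{k+1}$ lies between $\Delta$ and $(1-\eta)\Delta$, which gives the inequalities. □

We now prove the main theorem. It contains Theorems 6 and 8 of [4].

**Theorem 3.** *Let $F$ be continuously differentiable. Then Algorithm 1 is well defined, and every point that is not Pareto critical has a neighborhood containing $x^k$ for only finitely many $k$. In particular, every limit point of $\{x^k\}$ is Pareto critical.*

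*Proof.* Let $\bar x$ be noncritical, and take a unit vector $v$ and $c>0$ with $f(\bar x,v)=-2c$. By the continuity of the gradients, there is $r\in\,]0,\Gamma_2c]$ such that

$$\|\nabla F_j(y)-\nabla F_j(x)\|\le(1-\sigma)\Gamma_1c\quad\text{for all }x,y\in B[\bar x,2r]\text{ and all }j. \tag{11}$$

Consider any iterate $x^k\in B[\bar x,r]$. The bound in (11) is at most $c$, so $f(x^k,v)\le-c$. Thus $x^k$ is noncritical, and $\|d_{SD}(x^k)\|\ge c$ by Lemma 1. The safeguards then give

$$\|d^k\|\ge r\qquad\text{and}\qquad f(x^k,s)\le-\Gamma_1c\|s\|\quad\text{for every trial step }s. \tag{12}$$

If a trial step has $\|s\|\le r$, then for every $j$,

$$F_j(x^k+s)\le F_j(x^k)+f(x^k,s)+(1-\sigma)\Gamma_1c\|s\|\le C_j^k+\sigma f(x^k,s).$$

The first inequality follows from the mean value theorem and (11), and the second from Lemma 2 and (12). So *only steps longer than $r$ can be rejected*, and the line search terminates because $\omega_2<1$. Since any noncritical iterate can serve as $\bar x$, the algorithm is well defined.

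The first trial step has length at least $r$, and each later one is at least $\omega_1$ times as long as a rejected step. Hence $\|s^k\|\ge\omega_1r$. By Lemma 2 and (12),

$$C_1^{k+1}\le C_1^k-\delta,\qquad\text{where }\delta:=(1-\eta)\sigma\Gamma_1c\,\omega_1r>0.$$

Thus $C_1^k$, which never increases, drops by at least $\delta$ after every visit to $B[\bar x,r]$. But at each visit, $C_1^k\ge F_1(x^k)\ge\inf_{B[\bar x,r]}F_1>-\infty$. Therefore there are only finitely many visits. □

The following example shows why the proof measures the length of the step and not the step size $t$.

**Example 1.** Let $m=n=1$ and $F(x)=x+x^4$, so that $0$ is noncritical. For small $x^0\ne0$, the Newton direction

$$d^0=-\frac{1+4(x^0)^3}{12(x^0)^2}$$

satisfies (7) and (8), and $|d^0|\to\infty$ as $x^0\to0$. The accepted step remains bounded, because $F(x^1)\le F(x^0)$ and $F$ is coercive. Hence the accepted step size tends to zero as $x^0\to0$. The length $|s^0|$, by the proof above, stays bounded away from zero.

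## 4 Newton-type Methods

In this section, $F$ is twice continuously differentiable. Both methods of [4] use Steps 0, 3, and 4 of Algorithm 1, so we describe only what replaces Steps 1 and 2. The restriction $\sigma<1/2$ imposed on these methods in [4] is not needed for global convergence. We abbreviate $d_{SD}:=d_{SD}(x^k)$.

### 4.1 Newton Method with Safeguarded Directions

**Algorithm 2.** *(Newton direction at $x^k$, with $\Gamma_1\in\,]0,1/2[$ and $\mu_{ini}>0$)*

**Step 1.** For each $j$, choose $\rho_j\ge0$ such that $B_j:=\nabla^2F_j(x^k)+\rho_jI$ is positive definite, taking $\rho_j=0$ when possible. Put $\mu:=\mu_{ini}$.

**Step 2.** Compute $\theta_N$, $d_N$, and $d_\lambda$ from (5) at $x=x^k$. Stop if $\theta_N=0$.

**Step 3.** If $f(x^k,d_N)>-\Gamma_1\|d_\lambda\|\|d_N\|$, add $\mu I$ to every $B_j$, double $\mu$, and return to Step 2.

**Step 4.** Put $d^k:=\max\{1,\Gamma_2\|d_\lambda\|/\|d_N\|\}\,d_N$.

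The next result recovers Theorems 11 and 12 of [4].

**Theorem 4.** *Let $F$ be twice continuously differentiable. The method given by Algorithm 2 is well defined and stops exactly at Pareto critical iterates. Every limit point of its iterates is Pareto critical.*

*Proof.* The stopping test was justified in Section 2.2. Suppose that $x^k$ is noncritical, so that $d_N\ne0$ and $d_{SD}\ne0$. Take $0<a\le b$ such that $aI\preceq B_j\preceq bI$ for all $j$ at the end of Step 1. After Step 3 has added a total of $\tau I$, (6) gives $\|d_\lambda\|\le(b+\tau)\|d_N\|$ and

$$f(x^k,d_N)\le-\frac{a+\tau}{2}\|d_N\|^2\le-\frac{a+\tau}{2(b+\tau)}\|d_\lambda\|\|d_N\|.$$

The last fraction tends to $1/2>\Gamma_1$ as $\tau\to\infty$, so the inner loop ends. Since $d_\lambda$ is a convex combination of the gradients, (4) yields

$$\|d_{SD}\|^2=-f(x^k,d_{SD})\le-\langle d_\lambda,d_{SD}\rangle\le\|d_\lambda\|\|d_{SD}\|.$$

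Thus $\|d_\lambda\|\ge\|d_{SD}\|$, and Steps 3 and 4 enforce (7) and (8). Theorem 3 applies. □

### 4.2 Newton-Gradient Method with Safeguarded Directions

**Algorithm 3.** *(Newton-Gradient direction at $x^k$, with $\Gamma_1\in\,]0,1]$)*

**Step 1.** Compute $\theta_{SD}$, $d_{SD}$, and $\lambda^{SD}$ at $x^k$. Stop if $\theta_{SD}=0$.

**Step 2.** Put $H:=\sum_j\lambda_j^{SD}\nabla^2F_j(x^k)$. Choose $\mu\ge0$ such that $H+\mu I$ is positive definite, taking $\mu=0$ when possible.

**Step 3.** Put $d_{NG}:=(H+\mu I)^{-1}d_{SD}$. If $d_{NG}$ violates (7), replace $\mu$ by $\max\{2\mu,1\}$ and repeat this step.

**Step 4.** Put $d^k:=\max\{1,\Gamma_2\|d_{SD}\|/\|d_{NG}\|\}\,d_{NG}$.

**Theorem 5.** *Let $F$ be twice continuously differentiable. The method given by Algorithm 3 stops exactly at Pareto critical iterates. If it generates an infinite sequence, then every limit point is Pareto critical. If $\Gamma_1<1$, the method is well defined.*

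*Proof.* The stopping test is again covered by Section 2.2. Every direction produced satisfies (7) and (8) by construction, so Theorem 3 gives the termination of the line search and the assertion on limit points.

It remains to show that Step 3 ends when $x^k$ is noncritical and $\Gamma_1<1$. As $\mu\to\infty$, we have $\mu d_{NG}=(I+H/\mu)^{-1}d_{SD}\to d_{SD}$. By (4),

$$f(x^k,\mu d_{NG})+\Gamma_1\|d_{SD}\|\|\mu d_{NG}\|\longrightarrow-(1-\Gamma_1)\|d_{SD}\|^2<0.$$

By homogeneity, $d_{NG}$ satisfies (7) for all large $\mu$. □

This recovers Theorem 17 of [4] in full, and Theorem 16 for $\Gamma_1<1$. The latter is also stated for $\Gamma_1=1$ in the version of [4] cited here, but it can fail at that value.

**Example 2.** Let $m=1$, $F(x)=(x_1^2+2x_2^2)/2$, $x^0=(1,1)^T$, and $\Gamma_1=1$. Condition (7) forces the direction to be parallel to $d_{SD}=-(1,2)^T$. The vector $d_{NG}=-\big(1/(1+\mu),\,2/(2+\mu)\big)^T$ is not parallel to it for any $\mu\ge0$. Hence Step 3 of Algorithm 3 never ends.

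## 5 Final Remarks

The global convergence theorem of [4] rests on one local fact: near a noncritical point, the safeguarded line search moves at least a fixed distance, along a direction whose slope is negative and bounded away from zero. No convexity, Lipschitz constant, bounded level set, or upper bound on the directions is involved.

The proof of Theorem 3 does not need compactness either. By (11), $\nabla F_1$ is bounded on $B[\bar x,r]$, which already makes $F_1$ bounded below there. The theorem and its proof therefore remain valid for finitely many continuously Fréchet differentiable objectives on a real Hilbert space, with limit points taken in norm.

The local superlinear and quadratic rates in [4, Theorem 13] are a separate result, derived there from [2] under local convexity assumptions. We have not revisited them.
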